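\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\step}[1]{\bigskip\noindent{\bf #1}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{On non-uniqueness of the stationary regime\\ for a chain of dependent repairable elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinite chain of two-state elements is considered. The intensities of failure and repair are bounded and are at least $\gamma/(1+x)$, where $x$ is the time the element has spent in its current state. For two elements, such bounds with $\gamma>2$ are known to give a unique stationary distribution. For every $\gamma<3$ we construct a homogeneous attractive chain which satisfies these bounds and has two stationary distributions, although each element depends only on itself and its left neighbour. The availability is close to one under the first distribution and close to zero under the second. Hence Gray's ergodicity theorem for attractive nearest-neighbour spin systems does not extend to rates which decay with the elapsed time, even if all holding times have finite variance. For exponents between $1$ and $2$ the construction needs neither symmetry nor attractiveness.
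\end{abstract}

\section{Introduction}

We study a reliability model whose elements are placed along the integer line and alternate between work and repair. The intensity with which an element switches may depend on its own state, on the states of its neighbours, and on the times elapsed since these states were entered. The question is whether there is only one stationary regime, so that the long-run availability is determined by the intensities alone.

For two elements the answer is positive. Zverkina \cite{Z1} obtained exponential convergence for intensities bounded away from zero and infinity. Veretennikov \cite{V} replaced the lower bound by $\gamma/(1+x)$, where $x$ is the elapsed time of the element, and proved positive recurrence and uniqueness of the stationary distribution for $\gamma>2$. Polynomial convergence in related models is treated in \cite{Z2}, where it is noted that the constants grow with the number of elements. All these conditions bound each intensity separately and leave the dependence arbitrary. One may hope that they also suffice for a large system, at least on a line and with monotone dependence. Indeed, when the intensities do not involve elapsed times, Gray's theorem \cite{Gray} says that every homogeneous attractive nearest-neighbour chain with positive rates is ergodic. For one-sided dependence, ergodicity is conjectured even without attractiveness, and has been proved for most values of the parameters \cite{GM1,GM2}.

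The goal of this paper is to show that the hope is false for every $\gamma<3$. The example is simple to describe. An element switches spontaneously with intensity $\gamma/(1+x)$. In addition, at a large constant rate it copies the state of its left neighbour, provided that the neighbour is at least as senior. Seniority is the elapsed time rounded down to a sparse sequence of thresholds. The intensities are positive but not bounded away from zero, so there is no conflict with \cite{Gray}. We prove nothing for $\gamma\ge3$.

The idea is as follows. In a region where most elements work, about one element in $X^{\gamma-1}$ has been working for a time $X$. Such an element stops any wave of failures whose duration is much less than $X$. While a wave passes $n$ elements, its duration grows at most linearly in $n$, which is enough if $\gamma<2$. In a symmetric chain the two ends of the wave have the same mean speed, and the growth is only of order $\sqrt n$. This is enough if $\gamma<3$. Most of the work goes into proving the latter estimate in the presence of noise at all smaller scales.

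Non-ergodic one-dimensional systems with positive rates were first constructed by G\'acs, with a very large alphabet and a self-simulating rule; see \cite{Gacs,Gray2}. We take from there the idea of sorting errors into a hierarchy of sparse sets. Toom \cite{Toom} gave an example of another kind, in which sites may disappear. Rapidly growing thresholds were used to produce non-uniqueness by Bramson and Kalikow \cite{BK}. Long renewal intervals carry the infection in \cite{FMMV}, and long-lived states block disagreements in \cite{GM1}. Order induced by ageing in the noisy voter model was found in \cite{APT} by mean-field calculations and simulations. We know of no earlier proof of such an effect on the line.

\section{Setting}

The state of the element $v\in\mathbb Z$ is
\[
Z_v=(s_v,x_v)\in{\cal S}:=\{+,-\}\times[0,\infty).
\]
The sign $+$ means work and $-$ means repair. The \emph{age} $x_v$ grows at unit speed. With intensity $\lambda_v(Z)$ the element switches to $(-s_v,0)$. The condition of \cite{V}, written for a chain, is
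\begin{equation}\label{usl}
\frac{\gamma}{1+x_v}\le\lambda_v(Z)\le\Gamma<\infty .
\end{equation}
We order ${\cal S}$ linearly: if $x<x'$, then
\[
(-,x')<(-,x)<(+,x)<(+,x').
\]
A chain is \emph{attractive} if its failure intensities are non-increasing, and its repair intensities non-decreasing, for the coordinatewise order.

\subsection*{Assumptions and notations}

Given thresholds $0<X_0<X_1<\dots\to\infty$, the \emph{rank} of an age $x$ is $r(x):=\sup\{k:X_k\le x\}$, with $r(x)=-1$ for $x<X_0$. We consider the intensities
\begin{equation}\label{model}
\lambda_v(Z)=\frac{g_v(Z)}{1+x_v}+\kappa\,1\bigl(s_{v-1}\ne s_v,\ r(x_{v-1})\ge r(x_v)\bigr).
\end{equation}
Here $\gamma>1$, and $g_v$ is a Borel function with values in $[0,\gamma]$ which depends only on the elements within a fixed distance of $v$. The main case is $g_v\equiv\gamma$. Then the chain is homogeneous, attractive and symmetric under the change of all signs, and (\ref{usl}) holds with $\Gamma=\gamma+\kappa$.

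Under the initial distribution $\nu^\pm$ all elements have the sign $\pm$, and the ages are independent with $\PP(x_v>x)=(1+x)^{1-\gamma}$. Put $h(x):=\gamma/(1+x)$.

\subsection*{Construction and monotonicity}

Each element $v$ carries three Poisson processes, all independent: \emph{copy marks} of rate $\kappa$ on $\mathbb R$, and processes $\Pi_v^+,\Pi_v^-$ of unit intensity on $\mathbb R\times[0,\gamma]$. The element switches at a copy mark if the indicator in (\ref{model}) equals one. It switches at a point $(t,z)\in\Pi_v^s$ if its sign is $s$ and $z\le g_v/(1+x_v)$. Since the rates and the range are bounded, a.s.\ only finitely many marks can affect a given element in a finite time. This defines the Markov process.

The proof works with a \emph{reference chain}, in which $g_v\equiv\gamma$. If $\gamma<2$, we also discard all points of $\Pi_v^-$ from it. The rest of this section concerns the reference chain.

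A \emph{path} is a right-continuous trajectory of one element with locally finitely many switches; an infinite age is allowed. The elements $v>u$ are determined by their marks, their states at a starting time, and a path $Z_u$, called the \emph{input}. The result is called a \emph{$K$-solution}, $0\le K\le\infty$, if the rank $r$ in (\ref{model}) is replaced by $r\wedge K$. Unless stated otherwise, the input is at the element $0$. All solutions use the same marks.

\begin{lemma}\label{mono}
Let $G$ be a $k$-solution and $Z$ a $K$-solution, $k\le K$, considered on some time interval for the elements $u+1,\dots,v$. Let $G\le Z$ at the beginning of the interval, and $G_u\le Z_u$ throughout it. Suppose that $K=k$, or that $Z>(-,X_{k+1})$ for these elements and times. Then $G\le Z$ for these elements and times.
\end{lemma}

\pf We check that each mark preserves the order at its element $i$. If $G_i$ and $Z_i$ have different signs, at most one of them switches, and the order is kept. If both signs are $+$ and $Z_i$ switches, then so does $G_i$, because $h$ decreases and ranks increase with age. If both signs are $-$ and $G_i$ switches, then so does $Z_i$ for the same reasons; here we use that the rank of $Z_i$ in the $K$-solution is at most $k$. \qed

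Let $a_v^\pm(t)$, $t\in\mathbb R$, be the stationary process which grows at unit speed and is reset to zero at the points $(t,z)\in\Pi_v^\pm$ with $z\le h(a_v^\pm(t-))$. This \emph{clock} is the age of a stationary renewal process, and $\PP(a_v^\pm(t)>x)=(1+x)^{1-\gamma}$. Since $h$ decreases, the inequality $Z_v\le(+,a_v^+)$ persists once it holds. For $\gamma>2$ the same is true of $Z_v\ge(-,a_v^-)$. A solution is \emph{tempered} if both inequalities hold at all its elements other than the input.

Let $\FF_v$ be generated by the marks and clocks of the elements $\le v$, \emph{at all times}. The input $Z_u$ and the starting time of a solution will always be $\FF_u$-measurable. The initial state of an element will be non-random or a function of its clocks at that time. Then $Z_v$ is $\FF_v$-measurable. Consequently, an estimate proved for every non-random input may be applied conditionally on $\FF_v$, with the input $Z_v$.

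\section{Non-uniqueness of the stationary regime}

\begin{theorem}\label{main}
Let $\gamma\in(1,2)\cup(2,3)$ and $0<\delta<1/2$. There exist $\kappa<\infty$ and thresholds $(X_k)$ for which the chain (\ref{model}) has the following properties.

\medskip
1. (Case $1<\gamma<2$) For every choice of the functions $g_v$ with values in $[0,\gamma]$,
\begin{equation}\label{memory}
\PP_{\nu^+}(s_v(t)=+)\ge1-\delta,\qquad \PP_{\nu^-}(s_v(t)=+)\le\delta,\qquad v\in\mathbb Z,\ t\ge0 .
\end{equation}
If, in addition, the $g_v$ are continuous and $g_v\ge\gamma_0$ for some $\gamma_0>1$, then there are stationary distributions $\pi^\pm$ on ${\cal S}^{\mathbb Z}$ with
\begin{equation}\label{two}
\pi^+(s_v=+)\ge1-\delta,\qquad \pi^-(s_v=+)\le\delta,\qquad v\in\mathbb Z .
\end{equation}

2. (Case $2<\gamma<3$) For $g_v\equiv\gamma$ the bounds (\ref{memory}) hold, and there are shift-invariant stationary distributions $\pi^\pm$ satisfying (\ref{two}).
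\end{theorem}

\begin{remark}
Condition (\ref{usl}) becomes weaker as $\gamma$ decreases. So Case 2 gives, for every $\gamma<3$, a homogeneous attractive nearest-neighbour chain which satisfies (\ref{usl}) and has two stationary distributions.
\end{remark}

\noindent{\bf Proof.} Steps 1--6 derive the theorem from an estimate $(T_k)$, which is immediate in Case 1. Steps 7--9 prove this estimate in Case 2. Except at the end of Step 6, we deal only with the reference chain.

\step{1. Scales and positive paths.}
The constants are chosen in the following order. First comes an integer $b\ge60$, depending only on $\gamma$, such that (\ref{b1}) below holds in Case 1 and (\ref{b2}) in Case 2. Next comes a large multiple $L_0$ of $20$, and finally a large $\kappa\ge1$. Put $X_0=\kappa^{-1/2}$, $\ell_0=1$ and
\[
X_{k+1}=L_k^b,\qquad L_{k+1}=X_{k+1}^8,\qquad p_k=\exp\bigl(-L_k^{1/(8b)}\bigr).
\]
When passing from level $k$ to level $k+1$ we write
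\begin{gather*}
w=L_k,\quad \ell=\ell_k,\quad X=X_{k+1},\quad D=Xw^{-17},\quad Y=X^4,\quad L=L_{k+1},\\
n=2\lceil w^{55}X^{\gamma-1}\rceil,\qquad \ell'=\ell_{k+1}:=2w^4n .
\end{gather*}
Then $\ell\le w$, $\ell'\le X^3$ and $p_{k+1}=e^{-w}$. An element is called \emph{old $+$} or \emph{old $-$} if it has this sign and its age is at least $X$.

Constants $C$ depend only on $\gamma$ and $b$. We freely use inequalities which hold for large $w$, such as $w^Cp_k\le\sqrt{p_k}$. They are uniform in $k$ and $\kappa$, so one choice of $L_0$ serves all levels.

\begin{definition}
Let $f$ be a path and $t$ an integer.

(i) $f$ is \emph{weakly $k$-positive} at $t$ if $f>(-,X_k)$ throughout $[t-L_k,t]$, and $f\ge(+,X_k)$ on a subinterval of length $X_k+2$.

(ii) $f$ is \emph{$0$-positive} at $t$ if it is weakly so, and the times in $[t-L_0,t]$ at which its sign is $-$ can be covered by $L_0^2$ intervals of length $X_0$.

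(iii) $f$ is \emph{$(k+1)$-positive} at $t$ if it is weakly so, and the integers in $[t-L,t]$ at which it is not $k$-positive can be covered by $w^{10}$ intervals of length $D$.
\end{definition}

Such a property holds \emph{on} an interval if it holds at all its integer points. The \emph{mirror image} of a path is obtained by changing all signs. A path is (weakly) $k$-negative if its mirror image is (weakly) $k$-positive.

Positivity at $t$ is an increasing property of the restriction of $f$ to $[t-2L_k,t]$. It holds if the sign is $+$ throughout this interval. No path is weakly $k$-positive and weakly $k$-negative at the same time.

For $v>u$, we say that $v$ is \emph{good from $u$} at $t$ if $Z_v$ is weakly $k$-positive at $t$ and, when $v-u\ge\ell$, also $k$-positive at $t$. The main inductive statement is the following.

\begin{quote}
$(P_k)$ Let the input be $k$-positive on $[t-3w,t]$. Start the $k$-solution at time $t-3w$ with all elements in the state $(-,\infty)$. Then, with probability at least $1-p_k$, the elements $1,\dots,2\ell$ are all good from $0$ at $t$.
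\end{quote}

\step{2. Level zero.}

\begin{lemma}\label{base}
Fix integers $N$ and $T\ge3L_0$. Let the input $f$ be $0$-positive on $[0,T]$, and start the $0$-solution at time $0$ from $(-,\infty)$. Then the elements $1,\dots,N$ are $0$-positive on $[2L_0+1,T]$, except with probability $NTe^{-c_0L_0}+o(1)$. Here $c_0=c_0(\gamma)>0$, and $o(1)\to0$ as $\kappa\to\infty$, uniformly in $f$.
\end{lemma}

\pf Put $\varepsilon=X_0$. There is an interval $[\theta,\theta+2]\subset[0,L_0]$ on which $f\ge(+,\varepsilon)$. The times in $[0,T]$ at which $f$ has sign $-$ are covered by $TL_0^2$ intervals of length $\varepsilon$. Hence, with probability $1-o(1)$, two things hold on $[0,T]$. First, each of the $N$ elements has a copy mark in every interval of length $\varepsilon/2$. Second, the times of the points of all $\Pi_v^\pm$, $1\le v\le N$, are at distance at least $\sqrt\varepsilon$ from each other, from $\theta$ and from these covering intervals.

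On this event the elements take the sign $+$ one after another, and all are $\ge(+,\varepsilon)$ at time $\theta+2N\varepsilon$. We claim that afterwards $v$ has the sign $-$ only within time $\varepsilon/2$ after a point of $\Pi_v^+$. Indeed, by induction $Z_{v-1}>(-,\varepsilon)$. So $v$ can leave the states $\ge(+,\varepsilon)$ only at such a point. During the next $2\varepsilon$ units of time its neighbour has the sign $+$. Thus $v$ switches back within $\varepsilon/2$ and regains the age $\varepsilon$.

It follows that $v$ is $0$-positive at $t\ge 2L_0+1$ if $\Pi_v^+$ has at most $L_0^2$ points during $[t-L_0-1,t]$ and a gap of length $3$ in $[t-L_0,t]$. This fails with probability at most $e^{-c_0L_0}$. \qed

Taking $N=2$ and $T=3L_0$ gives $(P_0)$.

\step{3. Propagation of positivity.}
Assume $(P_k)$, and let $Z$ be a $K$-solution with $K\ge k$. The element $u$ has an \emph{error} at the integer time $t$ if $Z_u$ is $k$-positive on $[t-3w,t]$, but the conclusion of $(P_k)$ fails for the auxiliary $k$-solution with input $Z_u$. Given $\FF_u$, this event has probability at most $p_k$. It depends only on the marks of the elements $u+1,\dots,u+2\ell$ during $[t-3w,t]$.

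\begin{lemma}\label{rough}
Let $u<v$, and let the interval $J=[t-3w(v-u),t]$ lie after the start of $Z$. Suppose that $Z_u$ is $k$-positive on $J$ and that $u,\dots,v-1$ have no errors in $J$. If $K>k$, suppose also that $u+1,\dots,v$ are never old $-$ in $J$. Then $v$ is good from $u$ at $t$.
\end{lemma}

\pf For $v-u\le2\ell$ compare with the auxiliary solution by Lemma \ref{mono}. Otherwise, advance by $\ell$ elements at a time until at most $2\ell$ remain. Each advance costs $3w$ units of time. \qed

We shall need a sharper statement. Given $c\ge0$, call $y=t-\lfloor cv\rfloor$ the \emph{frame time} of the element $v$.

\begin{quote}
$(T_k)$ There is $c\in[0,w^2]$ with the following property. Let $Z$ be a $(k+1)$-solution and $u<v\le u+n$. Let $y$ be an integer such that the frame time $y-2D$ of $u$ is at least $X$ later than the start. Outside an event of probability $e^{-3w}$, the following implication holds, all times being frame times. If $Z_u$ is $k$-positive on $[y-D,y+D]$, and in $[y-2D,y+2D]$ the elements $u,\dots,v-1$ have no errors and the elements $u+1,\dots,v$ are never old $-$, then $v$ is good from $u$ at $y$.
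\end{quote}

In Case 1 we have $\gamma-1<1$, so for large $b$
\begin{equation}\label{b1}
3wn\le D .
\end{equation}
Then $(T_k)$ with $c=0$ follows from Lemma \ref{rough}. In Steps 4 and 5 we assume $(P_k)$ and $(T_k)$. The frame times of two neighbours differ by at most $w^2+1$, which is absorbed by the margins below.

\step{4. Old working elements.}
Let $Z$ be a $(k+1)$-solution, $t$ an integer and $R\ge X/2$. The \emph{trial} $(v,t,R)$ is \emph{admissible} if $Z_{v-1}$ is weakly $k$-positive on $[t-3X,t]$ and is never old $-$ in $[t,t+R]$.

\begin{lemma}\label{trial}
Given $\FF_{v-1}$, for an admissible trial there is an event, called success, of probability at least $w^{-2}XR^{-\gamma}$, which depends only on the marks of $v$ during $[t-3X,t+R]$. If the trial succeeds and $v$ is never old $-$ in $[t-3X,t]$, then $v$ is old $+$ throughout $[t,t+R]$.
\end{lemma}

\pf By weak positivity there are points $\theta_1<\theta_2<\cdots$ in $[t-3X,t-2X]$, $X/(2w)$ in number and at least $w$ apart, such that $Z_{v-1}\ge(+,X_k)$ on $[\theta_i,\theta_i+X_k+2]$. Let $Q_i$ be the event that $v$ has a copy mark in $(\theta_i,\theta_i+1)$ and that $\Pi_v^+$ has no point in
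\[
\{(s,z):\ \theta_i\le s\le t+R,\ z\le h((s-\theta_i-1)_+)\}.
\]
On $Q_i$, an element $v$ which is not old $-$ has the sign $+$ after this copy mark. It cannot fail spontaneously before $t+R$. It cannot fail by copying either. Indeed, its neighbour keeps the sign $+$ until $v$ has rank at least $k$. Up to time $t$ the neighbour has rank less than $k$ whenever its sign is $-$. From time $t$ on, $v$ is old and the neighbour is not old $-$.

We have $\PP(Q_i)\ge R^{-\gamma}/C$. For $i<j$, independence of the marks before and after $\theta_j$ gives $\PP(Q_i\cap Q_j)\le(\theta_j-\theta_i)^{-\gamma}\PP(Q_j)$. Since $\sum_{i<j}(\theta_j-\theta_i)^{-\gamma}\le Cw^{-\gamma}\le1/2$ for each $j$, Bonferroni's inequality yields
\[
\PP\Bigl(\bigcup_iQ_i\Bigr)\ge\frac12\sum_i\PP(Q_i)\ge w^{-2}XR^{-\gamma}.
\]
This union is the required event. \qed

Consider $Z$ in a box of at most $w^C$ elements and of duration at most $w^C$. We call it \emph{regular} if the following hold everywhere in the box.

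\begin{itemize}
\item[(R1)] There are at most $w^4$ errors.
\item[(R2)] All the implications of $(T_k)$ are true.
\item[(R3)] If $Z_{v-1}$ is weakly $k$-positive on an interval of length $D$, then $v$ does not have the sign $-$ and age less than $X$ throughout this interval. If $v-1$ is old $+$ on an interval of length $X$, then $v$ has the sign $+$ somewhere in it.
\item[(R4)] If the trials with $R=w^{17}X$ at one frame time are admissible for $n/2$ consecutive elements, then one of them succeeds.
\item[(R5)] Cut an interval of length $Y$ with integer ends into pieces $[t-3X,t+2X]$. If the trials $(v,t,2X)$ are admissible for at least half of the pieces, then one of them succeeds.
\end{itemize}

We claim that
\begin{equation}\label{reg}
\PP(Z\mbox{ is not regular})\le w^Ce^{-3w}\le e^{-w}.
\end{equation}
For (R1), divide the pairs $(u,t)$ into at most $8w^2$ classes according to $u$ modulo $2\ell$ and $t$ modulo $4w$. By successive conditioning on $\FF_u$, any $w$ given pairs of one class are all errors with probability at most $p_k^w$. So a class contains $w$ errors with probability at most $(w^Cp_k)^w\le e^{-3w}$.

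For the other properties, use a union bound over the elements and the integer times. In (R3), the times at which $Z_{v-1}\ge(+,X_k)$, respectively $Z_{v-1}\ge(+,X)$, form an $\FF_{v-1}$-measurable set of measure at least $3w$, and one copy mark in this set suffices. In (R4), each trial succeeds with conditional probability at least $w^{-53}X^{1-\gamma}$, so all fail with probability at most $e^{-w^2}$. In (R5), given $\FF_{v-1}$, there are at least $X^3/10$ independent trials, each with success probability at least $w^{-2}X^{-2}/8$. This proves (\ref{reg}).

\step{5. Proof of $(P_{k+1})$.}
Take $t=0$, and let $Z$ be the $(k+1)$-solution in question, with input $f$. The future of $f$ is irrelevant. So we let $f$ have the sign $+$ from time $1$ on, without becoming old $-$ in $[0,1]$. By (\ref{reg}) it suffices to prove the conclusion when $Z$ is regular for the elements $0,\dots,2\ell'$ and the times $[-3L,2L]$. We use frame times.

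Put $\rho=w^5D$. A distance between $n$ and $2\ell'$ can be divided into at most $4w^4$ steps of lengths in $[n/2,n]$. Hence (R2) gives the following, for $u<v\le2\ell'$ and $y\in[-2L,L]$.

\begin{quote}
$(*)$ If, within distance $\rho$ of $y$, the path $Z_u$ is $k$-positive, there are no errors, and $u+1,\dots,v$ are never old $-$, then $v$ is good from $u$ at $y$.
\end{quote}

Let $E$ be the set of frame times of the errors. Let $B_0$ be the set of integers $\ge-3L$ at which $f$ is not $k$-positive; it is covered by $3w^{10}+1$ intervals of length $D$. By (R1), the $\rho$-neighbourhood $B$ of $B_0\cup E$ is covered by $w^{16}$ intervals of length $D$. In particular, each interval of length $X/2$ contains an interval of length $D$ disjoint from $B$.

\medskip\noindent{\it Old repairs disappear.}
Let $J_v=[-2L+3vY,\ L-3vY]$. For $v\le2\ell'$ this interval contains $[-\frac74L,\frac34L]$. We show by induction on $v\ge1$ that $v$ is never old $-$ in $J_v$, and that each subinterval of $J_v$ of length $Y$ with integer ends contains an interval of length $2X$ on which $v$ is old $+$.

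Let $v\ge2$. By $(*)$ with $u=0$, the path $Z_{v-1}$ is weakly $k$-positive at the points of $J_{v-1}\setminus B$ which are at distance at least $Y$ from the ends of $J_{v-1}$. By the induction hypothesis and (R3), $v$ has the sign $+$ at some time at distance between $Y$ and $2Y$ from the left end. By (R3) again, no later repair period of $v$ reaches the age $X$ before the end of $J_v$. For $v=1$ the argument is the same: $f$ is $k$-positive outside $B_0$, and is old $+$ on an interval of length $X$ in $[-3L,-2L]$. Finally, $B$ meets at most $2w^{16}$ of the pieces in (R5), so (R5) and Lemma \ref{trial} give the second assertion.

In particular, the elements $1,\dots,2\ell'$ are weakly $(k+1)$-positive at the real time $0$.

\medskip\noindent{\it The defects of the input are removed.}
By (R1) there is $u_0\le w^4n$ such that the elements $u_0,\dots,u_0+n-1$ have no errors at all. Let $y\in[-\frac32L,\frac12L]$ be an integer and $R=w^{17}X$. Choose an integer $y'\in[y-R/2,y-X]$ such that $[y'-4X,y'+X]$ does not meet $B$. The trials at $y'$ are admissible for all elements. By (R4), some element $i\in(u_0,u_0+n/2]$ is old $+$ on $[y',y'+R]$. It is therefore $k$-positive on $[y-D,y+D]$. By (R2), the element $u_0+n$ is $k$-positive at $y$.

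Thus $u_0+n$ is $k$-positive on the whole of $[-\frac32L,\frac12L]$. Apply $(*)$ with $u=u_0+n\le\ell'-\ell$. Every $v\in[\ell',2\ell']$ is $k$-positive on $[-\frac54L,0]$, except within distance $\rho$ of $E$. The exceptional set is covered by $2w^9\le w^{10}$ intervals of length $D$. This proves $(P_{k+1})$.

\medskip
The proof gives more. With probability at least $1-e^{-w}-w^Cp_k\ge1-\sqrt{p_k}$, the solution is regular and $E$ is empty. Then the elements $\ell',\dots,2\ell'$ are $k$-positive at all real times in $[-L,0]$.

Call $(v,t)$ \emph{$k$-safe} for a solution if the elements $v-2\ell_k,\dots,v$ are defined and $k$-positive on $[t-3L_k,t]$. For every $K$-solution with $K\ge k+1$,
\begin{equation}\label{safe}
\PP\bigl((v,t)\mbox{ is $(k+1)$-safe but not $k$-safe}\mid\FF_{v-2\ell'}\bigr)\le\sqrt{p_k}.
\end{equation}
Indeed, if $(v,t)$ is $(k+1)$-safe, then by Lemma \ref{mono} the solution dominates the one in $(P_{k+1})$ with input $Z_{v-2\ell'}$.

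\step{6. Derivation of the theorem.}
Suppose that $(P_k)$ and (\ref{safe}) hold for all $k$. Let $Z$ be the $\infty$-solution with input $(+,\infty)$, started at time $-12L_k^2$ from $(+,0)$, and let $v=3\ell_k$. Apart from the input, no age reaches $X_{k+1}$ before time $0$. By Lemma \ref{rough}, $(v,0)$ is $k$-safe with probability at least $1-\sqrt{p_k}$. By (\ref{safe}), it is $0$-safe with probability at least $1-\sum_j\sqrt{p_j}$. Hence, for large $L_0$ and then large $\kappa$,
\begin{equation}\label{aver}
\frac1{L_0}\int_{-L_0}^0\PP(s_v(t)=-)\,dt\le\sum_{j\ge0}\sqrt{p_j}+L_0X_0\le\delta .
\end{equation}

Let $\varphi(t)$ be the probability that a given element of the reference chain on $\mathbb Z$, started from $\nu^+$, has the sign $-$ after time $t$. We realize $\nu^+$ as $(+,a_i^+)_{i\in\mathbb Z}$. An earlier start then gives a smaller process, so $\varphi$ is non-decreasing.

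Start this chain at time $-t-L_0$. For large $k$ it dominates $Z$ at that time at the elements $i\ge1$. The domination can fail at $v$ before time $0$ only if the elements $1,\dots,v$ have successive copy marks in $[-t-L_0,0]$. The probability of this is at most $(\kappa(t+L_0))^v/v!$, which tends to zero as $k\to\infty$. Thus (\ref{aver}) gives $\varphi(t)\le\delta$.

In Case 1, the argument of Lemma \ref{mono} shows that any chain (\ref{model}) dominates the reference chain, since $g_v\le\gamma$ and spontaneous repairs only raise the state. So the first bound in (\ref{memory}) holds in both cases. The second follows by changing all signs.

If $g_v\ge\gamma_0>1$, comparison with clocks of parameter $\gamma_0$ gives $\PP(x_v(t)>x)\le2(1+x)^{1-\gamma_0}$. So the distributions at all times form a tight family on ${\cal S}^{\mathbb Z}$. If the $g_v$ are continuous, the process is Feller. Indeed, fix an initial configuration. Almost surely, none of the finitely many marks relevant to a given element and time occurs when an age equals a threshold, or has $z=g_v/(1+x_v)$. So all nearby initial configurations produce the same switches. By the Krylov--Bogolyubov argument, limit points of the time averages started from $\nu^\pm$ are stationary. They satisfy (\ref{two}), and in Case 2 they are shift-invariant.

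\medskip
Case 1 is proved. From now on $2<\gamma<3$. The mirror image of a solution is then a solution with $\Pi^+$ and $\Pi^-$ exchanged, so all estimates apply to it. We introduce two more statements, $(H_k)$ and $(S_k)$. Steps 7 and 8 prove them for $k=0$, and pass to $k+1$ using $(P_k)$, $(H_k)$, $(T_k)$ and Step 5. Step 9 derives $(T_k)$ from $(P_k)$, $(H_k)$ and $(S_k)$, which closes the induction. Since $2<\gamma<3$, we can fix $q$ with
\begin{equation}\label{q}
\max(1,2\gamma-4)<q<\gamma-1 .
\end{equation}

\step{7. Disagreements die out.}
Let $Z,Z'$ be tempered $K$-solutions, $K\ge k$, and put $\Delta_v=\{t:Z'_v(t)>Z_v(t)\}$. A time at which $\Delta_v$ is entered is a \emph{birth} at $v$. By the proof of Lemma \ref{mono}, a birth is a copy mark of $v$ and belongs to $\Delta_{v-1}$. Just after it, $Z_v$ has the sign $-$ and $Z_v'$ has the sign $+$.

A point $(v,t)$ is \emph{$k$-calm} if $(v,\lceil t\rceil)$ is $k$-safe for $Z$ or for the mirror image of $Z'$. A \emph{$k$-calm trail} on $(u,v]$ is a sequence $t_{u+1}\le\dots\le t_{v+1}$ such that, for $u<i\le v$, the time $t_i$ is a birth at $i$, and $[t_i,t_{i+1}]$ lies in $\Delta_i$ and consists of $k$-calm points of $i$.

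\begin{quote}
$(H_k)$ For all such pairs of solutions, all $u$ and all integers $t$, the conditional probability given $\FF_u$ of a $k$-calm trail on $(u,u+L_k]$ with $t_{u+1}\in(t-1,t]$ is at most $p_k$.
\end{quote}

\begin{lemma}\label{long}
Let $t$ and $U,d,m\ge1$ be integers. Consider the event that $[t,t+U]$ is covered by at most $d$ intervals, each of which lies in some $\Delta_v$, $u<v\le u+m$, and consists of $k$-calm points of $v$. Its conditional probability given $\FF_u$ is at most $Cmd^3L_k^3U^{-q}$.
\end{lemma}

\pf First let $d=m=1$, $v=u+1$. Put $x=U^{(1+q)/\gamma}/L_k$. We may assume $x\ge1$, since otherwise the bound exceeds one. If a clock of $v$ is at least $x$ somewhere in $[t,t+U]$, then it is at least $x/2$ at a point of $\frac x2\mathbb Z\cap[t-x/2,t+U]$. This has probability at most $CUx^{-\gamma}\le CL_k^3U^{-q}$.

Suppose that both clocks stay below $x$. During a disagreement, a point of $\Pi_v^+$ with $z\le h(x)$ at which $Z_v$ has the sign $+$ switches both solutions, and ends the disagreement. So does a point of $\Pi_v^-$ with $z\le h(x)$ at which $Z_v'$ has the sign $-$. By calmness, one of these two sign conditions holds for a total time of at least $\lfloor U/L_k\rfloor$. During that time such points arrive with intensity at least $h(x)$. The probability that this much time is accumulated without an arrival is at most
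\[
\exp(-h(x)\lfloor U/L_k\rfloor)\le\exp\bigl(-U^{1-(1+q)/\gamma}/2\bigr)\le CU^{-q}.
\]

In general we may assume $U\ge2d$. One of the covering intervals contains one of at most $4d$ fixed intervals of length $\lfloor U/2d\rfloor$ with integer ends. Sum the bound just proved over these intervals and over $v$, and use $q<2$. \qed

\noindent{\it Proof of $(H_0)$.} Let $\tau\in(t-1,t]$ be a birth at $v=u+1$, and put $\varepsilon=X_0$. By symmetry, suppose that $(v,t)$ is $0$-safe for $Z$. Then $Z_u$ and $Z_v$ have rank $-1$ whenever their sign is $-$ in $[t-L_0,t]$. Since $Z_v$ has the sign $-$ after the copy mark $\tau$, the sign of $Z_u(\tau)$ is $-$ and the age of $Z_v(\tau-)$ is less than $\varepsilon$.

Let $(\sigma,\tau)$ be the maximal interval on which the age of $Z_v$ is less than $\varepsilon$. Each of its points is within $\varepsilon$ of a time at which $Z_v$ has the sign $-$. Hence $\tau-\sigma\le3L_0^2\varepsilon<1$. At time $\sigma$ a working period of length at least $\varepsilon$ ends, and a copy mark cannot cause this. So $\Pi_v^+$ has a point within $3L_0^2\varepsilon$ of a time in $[t-1,t]$ at which $Z_u$ has the sign $-$. As $Z_u$ is $0$-positive at $t$, this has conditional probability at most $CL_0^4\varepsilon$. For large $\kappa$ we get $(H_0)$.

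\medskip\noindent{\it Proof of $(H_{k+1})$.} Put $d=2\ell'+w$. For an integer $U\ge0$, consider the event that there is a $(k+1)$-calm trail on $(u,u+d]$ with $\lceil t_{u+1}\rceil=t$ and $\lceil t_{u+d+1}\rceil=t+U$. It belongs to $\FF_{u+d}$. Its conditional probability given $\FF_u$ is at most
\[
e(U):=\min\bigl\{w^C(1+U)^{-q},\ 3w(1+U)\sqrt{p_k}\bigr\}.
\]
The first bound is Lemma \ref{long} at level $k+1$. For the second, look at the last $w$ elements. Either the trail is $k$-calm on them, and $(H_k)$ applies, or at one of them the event in (\ref{safe}) occurs at an integer time in $[t,t+U]$, for $Z$ or for the mirror image of $Z'$.

Splitting the sum at $U=p_k^{-1/8}$ and using $q>1$, we get $\sum_Ue(U)\le e^{-1}$. Since $wd\le L$, a trail on $(u,u+L]$ contains $w$ consecutive trails on $d$ elements each. By successive conditioning its probability is at most $e^{-w}=p_{k+1}$.

\step{8. A front stays sharp.}
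The \emph{falling step} of level $k$ is the $k$-solution $A$ started at time $-2Y$ from $(+,0)$, with input $(+,\infty)$ for $t<0$ and $(-,t)$ for $t\ge0$. It is \emph{sharp at $v$} if there is an integer $T\in[0,w^2v]$ such that $A_v$ is $k$-positive on $[-Y,T-5w]$ and $k$-negative on $[T,Y]$.

\begin{quote}
$(S_k)$ For each $v\in[w,X]$, the falling step of level $k$ is sharp at $v$ with probability at least $1-X^{-4}$.
\end{quote}

For $k=0$, apply Lemma \ref{base} on $[-2Y,-1]$ and its mirror version on $[2w,Y]$. This gives $(S_0)$ with $T=4w+1$.

Now let $A$ be the falling step of level $k+1$. Put $N=X_{k+2}$ and $W=N^4$; both are at most $w^C$. Let $\sigma_v$ be the supremum of the frame times $\le\frac32W$ at which $v$ is old $+$, so that $\sigma_0=0$. Put
\[
\tau_v=\max_{0\le i\le v}\sigma_i .
\]
This variable is $\FF_v$-measurable. Call $i$ a \emph{stop} if $i=0$ or $\tau_i\ge\tau_{i-1}+X/4$.

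With probability at least $1-w^Cp_k\ge1-N^{-4}$, the following hold for the elements $\le N$ and the times $[-2W,2W]$.
\begin{itemize}
\item Both $A$ and its mirror image are regular and have no errors of level $k$ or $k+1$.
\item Make at each element $v$ the trial with $R=X/2$ at the frame time $\lfloor\tau_{v-1}\rfloor-2D$ of $v-1$. Then no $n/2$ consecutive trials are all admissible and unsuccessful.
\end{itemize}
The second property is estimated as (R4). We work on this event.

By Lemma \ref{rough} at level $k+1$, no element is old $-$ at the real times $[-\frac74W,-1]$, and none is old $+$ at the real times $[4LN,2W]$. In particular, $\tau_v\le4LN<W/2$. From here on we use frame times. We prove the following by induction on $v\in[1,N]$.

\begin{itemize}
\item[(a)] $v$ is never old $-$ in $[-\frac32W,\tau_v]$, and $\tau_v\le\tau_{v-1}+2Y$. If $\tau_v>\tau_{v-1}$, then $v$ has the sign $+$ on $[\tau_{v-1}-X/2,\tau_v)$.
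\item[(b)] There is a stop in $(v-n/2,v]$.
\item[(c)] $A_v$ is weakly $k$-negative on $[\tau_v+4D,\frac32W]$, and $k$-negative there if $v\ge\ell$.
\item[(d)] $A_v$ is weakly $k$-positive on $[-\frac32W,\tau_v-2D]$. If $v\ge\ell$, it is $k$-positive on $[-\frac32W,\tau_{v-\ell}-2D]$.
\end{itemize}

The input is $k$-positive before time $0$ and $k$-negative from time $2w$ on. At the times $|y|\ge W$, both (c) and (d) follow from Lemma \ref{rough} at level $k$. So below $|y|<W$.

(a) Suppose that a repair period of $v$ reaches the age $X$ at a time in $[-W,\tau_{v-1}]$. Then its first $D$ units of time contradict (R3) and (d) for $v-1$. Similarly, by (c) for $v-1$ and the mirror version of (R3), no working period of $v$ which begins after $\tau_{v-1}-X/2$ becomes old before $\frac32W$. This gives the first and the last assertions.

Next, $v-1$ is old $-$ on an interval of length $2X$ inside $[\tau_{v-1}+5D,\tau_{v-1}+6D+Y]$. This is clear for $v=1$. For $v\ge2$ it follows from (c) for $v-2$ and the mirror version of (R5). By (R3), $v$ has the sign $-$ somewhere in this interval. Hence $\tau_v\le\tau_{v-1}+2Y$.

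(b) By (d), the trials at the elements $\le v$ are admissible. By (a) and Lemma \ref{trial}, a success at an element makes it a stop.

(c) Let $y\ge\tau_v+4D$. We use the mirror version of (R2); note that no element $\le i$ is old $+$ after $\tau_i$. If $v\le n$, apply it from the element $0$. Otherwise, take a stop $i\in(v-\ell-n/2,v-\ell]$; then $i\ge2\ell$. By (c), the element $i-\ell$ is $k$-negative from the time $\tau_{i-1}+4D\le\tau_i$ on. Applying (R2) from $i-\ell$ to $i$ shows that $i$ is $k$-negative from $\tau_i+3D$ on. Applying it from $i$ to $v$ shows that $v$ is $k$-negative at $y$.

(d) Let $y\le\tau_v-2D$, and let $j$ be the least index with $y\le\tau_j-2D$. Then $A_j$ is $k$-positive on $[y-D,y+D]$: this is clear for $j=0$, and follows from (a) for $j\ge1$. By (a), the elements $j+1,\dots,v$ are never old $-$ in $[y-2D,y+2D]$. If $j=v$, we are done. If $0<v-j\le n$, then $v$ is good from $j$ at $y$ by (R2). This gives both assertions, because $y\le\tau_{v-\ell}-2D$ means $j\le v-\ell$. If $v-j>n$, take a stop $i\in(v-n,v-n/2]$. Then $\tau_i\ge\tau_j+X/4$, so by (d) the element $i+\ell$ is $k$-positive on $[y-D,y+D]$. Apply (R2) from $i+\ell$ to $v$.

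\medskip
The induction is complete. Let $L\le v\le N$. By (a), $\tau_v-\tau_{v-\ell}\le2\ell Y\le L$. So $A_v$ is $k$-positive on $[-\frac32W,\tau_v-2L]$ and $k$-negative on $[\tau_v+4D,\frac32W]$, and $A_{v-1}$ is weakly so. Property (R5) supplies the old periods required for weak $(k+1)$-positivity and negativity. Let $T$ be the real time corresponding to the frame time $\lceil\tau_v\rceil+2L$ of $v$. Then $0\le T\le L^2v$. In real time, $A_v$ is $(k+1)$-positive on $[-W,T-5L]$ and $(k+1)$-negative on $[T,W]$. This proves $(S_{k+1})$.

\step{9. Diffusive fluctuations and the proof of $(T_k)$.}
Assume $(P_k)$, $(H_k)$ and $(S_k)$. In this step all times are real times, ``positive'' means $k$-positive, and $\omega=w^3$.

\begin{lemma}\label{compare}
Let $5w\le m\le X$, $4wm\le U\le Y$ and $0\le T\le Y$ be integers. Let $Z,Z'$ be tempered $k$-solutions with inputs $f,f'$, started not later than $-3U$. Suppose that

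(i) $f$ is positive on $[-3U,\omega]$ and $f'$ is negative on $[0,T]$, or

(ii) $f'$ is negative on $[-3U,\omega]$ and $f$ is positive on $[0,T]$.

\noindent Then $Z'_m\le Z_m$ on $[-U,T]$ with probability at least $1-w^7mU^{-q}$.
\end{lemma}

\pf Except with probability $w^Cp_k$, in the region concerned there are no errors for $Z$ or for the mirror image of $Z'$, and by $(H_k)$ there is no $k$-calm trail on $w$ elements. Lemma \ref{rough} then shows that all points of
\[
[3w,m]\times[-2U,-U]\qquad\mbox{and}\qquad[3w,5w]\times[-2U,T]
\]
are $k$-calm. For the second set, use one input up to time $\omega$ and the other afterwards.

If the conclusion fails, then by Lemma \ref{mono} there is a disagreement at some $(5w,t)$ with $-U\le t\le T$, or at some $(v,-U)$ with $5w<v\le m$. Trace it back: go to its birth, pass to the previous element, and repeat. As long as we have used at most $w$ elements and have not reached the time $-2U$, all points are calm. There is no calm trail on $w$ elements, so the time $-2U$ is reached first. Thus $[-2U,-U]$ is covered as in Lemma \ref{long} with $d=w$. This has probability at most $Cmw^6U^{-q}$. \qed

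Let $T_v$ be the least $T$ in the definition of sharpness at $v$, and $T_v=0$ if there is none. We call it the \emph{passage time}. A falling step may also be issued from an element $u$ at an $\FF_u$-measurable integer time, by shifting the definition. Its passage time over $v$ elements is then independent of $\FF_u$ and distributed as $T_v$. By symmetry, the same holds for the \emph{rising step}, defined with all signs changed.

\begin{lemma}\label{var}
If $m=5w2^j\le X$ with an integer $j\ge0$, then ${\rm Var}\,T_m\le w^6m$.
\end{lemma}

\pf Let $5w\le v\le X/2$. Issue falling steps $A^\pm$ from the element $v$ at the times $T_v\pm2\omega$, and let $T^\pm$ be their passage times over $v$ elements. If $A$ is sharp at $v$, we apply Lemma \ref{compare}(i) twice, conditionally on $\FF_v$, with $U=T=Y/4$. For $(Z,Z')=(A,A^-)$ take the time origin at $T_v-\omega-5w$. For $(Z,Z')=(A^+,A)$ take it at $T_v$.

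Outside an event $F$ of probability at most $X^{-2}$, both comparisons hold, $A$ is sharp at $v$ and $2v$, and $A^\pm$ are sharp at the element $2v$. Then $A_{2v}$ is positive at $T_v-2\omega+T^--5w$ and negative at $T_v+2\omega+T^+$. Put $S^\pm=T_v+T^\pm$ and $\zeta=3\omega+w^2X1_F$. We obtain, on the whole probability space,
\[
S^--\zeta\le T_{2v}\le S^++\zeta,\qquad\|\zeta\|_2\le4\omega .
\]
Each of $S^\pm$ is a sum of two independent copies of $T_v$. With $\mu=2\EE T_v$,
\[
\|(T_{2v}-\mu)_\pm\|_2\le\|(S^\pm-\mu)_\pm\|_2+4\omega .
\]
Since $S^+$ and $S^-$ have the same distribution, the triangle inequality in $\mathbb R^2$ gives
\[
({\rm Var}\,T_{2v})^{1/2}\le\sqrt2\,\bigl(({\rm Var}\,T_v)^{1/2}+4\omega\bigr).
\]
As $0\le T_{5w}\le5w^3$, iteration yields $({\rm Var}\,T_m)^{1/2}\le19w^32^{j/2}\le w^3\sqrt m$. \qed

Choose $m=5w2^j\in(D^{q/2}/2,D^{q/2}]$, and put $c=\EE T_m/m\in[0,w^2]$. By (\ref{q}) we have $q<2$ and $\gamma-1<1+q/2$. So for large $b$
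\begin{equation}\label{b2}
w^5m\le D,\qquad w^{11}n\le mD,\qquad\mbox{and hence}\quad w^{16}n\le D^2 .
\end{equation}

Let $Z,u,v,y$ be as in $(T_k)$, and $t=y+\lfloor cu\rfloor$. Put $u_i=u+im$ for $0\le i\le I$, where $m\le v-u_I<2m$; if $v-u<m$, put $I=0$. We define $\FF_{u_i}$-measurable integers $\alpha_i,\beta_i$, starting from $\alpha_0=t-D$ and $\beta_0=t+D$. Call the index $i$ \emph{active} if $Z_{u_i}$ is positive on $[\alpha_i,\beta_i]$ and
\begin{equation}\label{near}
|\alpha_i-\alpha_0-cim|\le D/10,\qquad|\beta_i-\beta_0-cim|\le D/10 .
\end{equation}

Issue from $u_i$ a rising step $A^\uparrow$ at time $\alpha_i+2\omega$ and a falling step $A^\downarrow$ at time $\beta_i-2\omega$. Let $T^\uparrow,T^\downarrow$ be their passage times over $m$ elements. If $i$ is active, let $G$ be the $k$-solution with input $Z_{u_i}$, started at time $\alpha_i-D/2$ from the states $(-,a^-)$. Apply Lemma \ref{compare} with $U=D/10$ and $T=D$: case (ii) to $(G,A^\uparrow)$ with origin $\alpha_i$, and case (i) to $(G,A^\downarrow)$ with origin $\beta_i-\omega$.

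Let $F_i$ be the event that $i$ is active, and that one of these comparisons fails or one of the two steps is not sharp at $u_{i+1}$. Since $m^2\le D^q$, we have $\PP(F_i\mid\FF_{u_i})\le w^8/m$. Define
\[
\alpha_{i+1}=\alpha_i+T^\uparrow+3\omega+w^2m1_{F_i},\qquad
\beta_{i+1}=\beta_i+T^\downarrow-3\omega-w^2m1_{F_i}.
\]

Given $\FF_{u_i}$, each increment has mean within $2w^{10}$ of $cm$ and variance at most $w^{13}m$. It differs from its mean by at most $w^3m$. By (\ref{b2}), the errors in the means add up to at most $2w^{10}n/m\le D/20$. Freedman's inequality \cite{Fr} states that a martingale $M$ with $M_0=0$, increments bounded by $\eta$, and total conditional variance at most $V$, satisfies
\[
\PP\bigl(\max_i|M_i|\ge x\bigr)\le2\exp\Bigl(-\frac{x^2}{2(V+\eta x)}\Bigr).
\]
Take $x=D/20$, $V=w^{13}n\le D^2/w^3$ and $\eta=w^3m\le D/w^2$. It follows that (\ref{near}) holds for all $i\le I$, except with probability at most $e^{-3w}$.

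It remains to check the implication in $(T_k)$ when (\ref{near}) holds. Assume its hypotheses. Then the index $0$ is active. Let $i<I$ be active. All the times used below for $Z$ lie in the frame interval $[y-2D,y+2D]$, by (\ref{near}) and (\ref{b2}). Lemma \ref{rough} shows that $Z_{u_{i+1}}$ is positive on $[\alpha_i+3wm,\beta_i]$. On $F_i$ this interval contains $[\alpha_{i+1},\beta_{i+1}]$.

Suppose that $F_i$ does not occur. The two comparisons show that $G_{u_{i+1}}$ is positive on $[\alpha_{i+1},\alpha_i+D]$ and on $[\beta_i,\beta_{i+1}]$. At time $\alpha_i-D/2$ the solution $Z$ has run for a time at least $X$, and its elements in $(u_i,u_{i+1}]$ are not old $-$. So each of them has had the sign $+$, and therefore satisfies $Z\ge(-,a^-)$. Lemma \ref{mono} gives $Z\ge G$ up to the time $\max(\beta_i,\beta_{i+1})$. Hence $Z_{u_{i+1}}$ is again positive on $[\alpha_{i+1},\beta_{i+1}]$.

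Thus all indices are active. By Lemma \ref{rough}, applied from $u_I$, the element $v$ is good from $u$ on $[\alpha_I+6wm,\beta_I]$. By (\ref{near}) and (\ref{b2}), this interval contains $y+\lfloor cv\rfloor$. This proves $(T_k)$, and with it the Theorem. \qed

\begin{remark}
The restriction $\gamma<3$ enters through (\ref{b2}): the fluctuations of a front over $X^{\gamma-1}$ elements must be smaller than $X$. We do not know whether every homogeneous attractive nearest-neighbour chain satisfying (\ref{usl}) with $\gamma\ge3$ is ergodic.
\end{remark}

\subsection*{Note on convergence rate}

The theorem also limits what can be proved for finite systems. Close $N$ elements of the chain of Case 2 into a ring. The ring and the line can be coupled so that a given element behaves identically in both up to time $t$, unless $N-1$ consecutive elements have successive copy marks during $[0,t]$. The probability of the latter event is at most $(\kappa t)^{N-1}/(N-1)!$. Hence, as $N\to\infty$,
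\[
\inf_{t\le N/(3\kappa)}\Bigl(\PP_{\nu^+}(s_v(t)=+)-\PP_{\nu^-}(s_v(t)=+)\Bigr)\ge1-2\delta-o(1).
\]
Thus, under (\ref{usl}) with $\gamma<3$, there is no rate of convergence which is uniform in the number of elements. This is so even for the availability of a single element, and even if the dependence is monotone and involves only one neighbour.

\end{document}
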